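# How Much to Ask: The Optimal Feedback Budget for Human–AI Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A model and a human expert often hold different evidence about the same case. Learning to Ask (LtA) lets the model request the expert's input, but fixes the form of that input in advance. We determine how much communication is needed when the questions can be chosen freely. Suppose the two parties' features are independent given a state with $K$ values that determines the label, and that pooling all features gives Bayes error at most $\eta$. Up to logarithmic factors, the minimax expected number of bits needed to come within $\varepsilon$ of the pooled Bayes error is
$$1+\sqrt{K\min\{1,\eta/\varepsilon\}}+\min\{\eta K,\ \eta^2\sqrt K/\varepsilon\}.$$
A fixed form, in contrast, can need $\Omega(K)$ bits even when $\eta=0$. For fixed $\varepsilon$, a simple dialogue attains the optimal rate up to logarithmic factors: each party repeatedly announces guesses drawn from its current posterior. The dialogue can be trained with cross-entropy, and errors in the posteriors do not accumulate over guesses or rounds.

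## 1 Introduction

Consider a diagnosis among thousands of conditions. A Machine Learning (ML) model has read the scan, and a physician has heard the patient's history. Each can narrow down the possibilities, but only their combined evidence identifies the condition. Neither can hand that evidence over in full.

Learning to Defer (LtD) [1] assigns such a case to one of the two parties. Pugnana et al. [2] observed that this wastes complementary information. They proposed **Learning to Ask (LtA)**, in which the model can request expert feedback and pass it to an enriched predictor. In their X-ray experiments, hard predictions gave no gain over LtD, while richer feedback did. Their query structure is fixed, and they leave open the problem of deciding *what* to ask.

This raises two questions. If we may ask anything, how much must be said to match a predictor that sees all the evidence? And must the feedback be rich, or can predictions be enough? We answer both.

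**Our contributions.** First, we illustrate why fixed forms and exchanges of best guesses fall short (Section 3). Then, we determine the minimax feedback budget, up to logarithmic factors, jointly in the number of states, the pooled Bayes error and the target accuracy (Theorem 1). Lastly, we show that exchanging *sampled* guesses reaches the pooled Bayes error, with a near-optimal budget at any fixed accuracy (Theorem 2). The main tool is an inequality showing that a round of guesses can be uninformative only if little remains to be gained from pooling.

## 2 Background

Let $(X,H,Y)\sim P$ take values in finite sets. The machine observes $X$, the expert observes $H$, and $Y$ is the label. The *pooled Bayes error* is
$$R^*(P)=\min_g P\big(g(X,H)\ne Y\big).$$

A **$K$-state model** for $P$ is a random state $\theta$, with at most $K$ values, such that $X$ and $H$ are independent given $\theta$ and $Y=y(\theta)$. If the features are independent given the label, we can take $\theta=Y$. More generally, $\theta$ may be a vector of concepts that determines the label. Every $P$ has such a model, and the least possible $K$ is the sum over $y$ of the nonnegative ranks of the matrices $P(\cdot,\cdot,y)$. Our bounds depend on the feature spaces only through $K$.

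A **dialogue** is a randomised two-party communication protocol, after which the machine predicts $Y$. Its *cost* is the expected number of bits exchanged. Both directions count, since the expert has to read the questions. Our upper bounds use private randomness only, and our lower bounds also allow shared randomness.

We use the following standard consequence of the rectangle property; see also [3, Observation 3.10].

**Lemma 1.** *Conditioned on the transcript $\tau$ of a dialogue, a $K$-state model $P$ becomes a $K$-state model $P^\tau$. The posterior of $\theta$ given $(X,H)$ is unchanged, so $\mathbb E R^*(P^\tau)=R^*(P)$.*

Indeed, the probability of $\tau$ given $(\theta,x,h)$ is a function of $x$ times a function of $h$.

**Further related work.** The closest work on pooling concerns agreement protocols [4]. Kong and Schoenebeck [3] show that agreement implies aggregation for conditionally independent signals, and Frongillo et al. [5] prove a related result. The protocols in [3] either announce full posteriors or treat a binary outcome. Collina et al. [6, 7] give tractable protocols that exchange predictions or best responses, with aggregation guarantees under a weak-learning condition. Our target is the unrestricted pooled Bayes error, and our question is how its cost scales with $K$.

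Several special cases are known in communication complexity. When $R^*=0$, the argument of Aho, Ullman and Yannakakis [8] gives a protocol with $O(\log^2K)$ bits. Klauck [9] showed that their theorem has no direct distributional analogue. Square-root bounds are known for set disjointness under product or weakly correlated distributions [10, 11]. Tight bounds are also known for Gap-Hamming [12] and correlation estimation [13, 14], and our hard instances are planted variants of these problems. Our upper bounds hold for every $K$-state model. To our knowledge, both the trade-off of Theorem 1 and the guarantee of Theorem 2 are new.

**Other human–AI frameworks.** Peng et al. [15] prove that distribution-independent rules for combining calibrated predictions cannot guarantee complementarity. Montreuil et al. [16] learn to select an expert and an advice source before seeing the advice. Zhang et al. [17] pool the evidence of several agents by multiplying their estimated posteriors.

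## 3 On the Suboptimality of Fixed Queries

Two elementary examples show the limits of the usual kinds of feedback. See Appendix A.1 for the derivations.

**Fixed forms are long.** Let $X$ be uniform on $\{1,\dots,k\}$, let $H$ be an independent uniform element of $\{0,1\}^k$, and let $Y=H_X$. With $\theta=(X,Y)$, we have $K=2k$ and $R^*=0$. Suppose the machine decides only *whether* to ask, and the expert then fills in a fixed form. Reaching error $1/4$ costs at least $K/22$ bits, however the form is designed. This is the classical bound for the index problem [18].

**Best guesses get stuck.** Let $P(Y=1)=1/4$. If $Y=1$, set $X=H=1$. If $Y=0$, let $X$ and $H$ be independent Bernoulli$(2/5)$ variables. Each party's most likely label is always $0$, so exchanging best guesses reveals nothing, however long it continues. The error stays at $0.25$, although $R^*=0.12$.

## 4 How Much to Ask

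Define the minimax feedback budget as
$$B(K,\eta,\varepsilon)=\sup_{P}\ \inf\big\{\text{cost of a dialogue with error at most }R^*(P)+\varepsilon\big\},$$
where $P$ ranges over all $K$-state models with $R^*(P)\le\eta$.

**Theorem 1.** *There are universal constants $c,C>0$ such that, for all $K\ge2$, $\eta\in[0,1]$ and $\varepsilon\in(0,1/8]$,*
$$c\,\Psi-1\ \le\ B(K,\eta,\varepsilon)\ \le\ C\,(1+\Psi)\log^5(K/\varepsilon),$$
*where*
$$\Psi=\sqrt{K\min\{1,\eta/\varepsilon\}}+\min\{\eta K,\ \eta^2\sqrt K/\varepsilon\}.$$

See Appendix A.2 for the proof. The theorem identifies four regimes.

| Pooled Bayes error | Budget, up to logarithmic factors |
|---|---|
| $\eta\le\varepsilon/K$ | $1$ |
| $\varepsilon/K\le\eta\le\varepsilon$ | $\sqrt{K\eta/\varepsilon}$ |
| $\varepsilon\le\eta\le\sqrt\varepsilon$ | $\sqrt K$ |
| $\sqrt\varepsilon\le\eta$ | $\sqrt K+\min\{\eta K,\ \eta^2\sqrt K/\varepsilon\}$ |

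The budget is governed by the ambiguity that remains *after* pooling. If the combined evidence is decisive, a short dialogue extracts it, however poorly each party predicts alone.

### 4.1 How to Practically Ask

The dialogues behind Theorem 1 use detailed knowledge of $P$. We now describe one that needs only an approximate posterior from each party.

**Guessing dialogue.** Fix integers $L,T\ge1$, and let $\tau_t$ be the transcript of the first $t$ rounds. In round $t=1,\dots,L$:

1. the machine announces $T$ independent states drawn from a distribution $r_t(X,\tau_{t-1})$;
2. the expert announces $T$ independent states drawn from a distribution $r'_t(H,\tau_{t-1})$.

The final prediction is the most likely label given $\tau_L$. When $\theta=Y$, every message is a predicted label.

Ideally, $r_t$ and $r'_t$ are the parties' current posteriors. We measure their average inaccuracy in total variation:
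$$\delta=\frac1L\sum_{t=1}^L\mathbb E\Big[\mathrm{TV}\big(r_t,P(\theta\mid X,\tau_{t-1})\big)+\mathrm{TV}\big(r'_t,P(\theta\mid H,\tau_{t-1})\big)\Big].$$
The posteriors here refer to the dialogue as it is actually run.

**Theorem 2.** *In every $K$-state model, the error of the guessing dialogue is at most*
$$R^*+\sqrt{\frac{8\ln K}{L}}+6\delta+\min\left\{\sqrt{8R^*\Big(1+\frac{2K}{T^2}\Big)},\ \sqrt{\frac{2K}{T^2}+\frac4T}\right\}.$$

**Corollary 3.** *Suppose $R^*\le\eta$ and $\varepsilon\in(0,1]$. With*
$$L=\lceil32\ln K/\varepsilon^2\rceil,\qquad T=\big\lceil32(1+\sqrt{\eta K})/\varepsilon^2\big\rceil,$$
*the error is at most $R^*+\varepsilon+6\delta$.*

See Appendix A.3 for the proofs. For fixed $\varepsilon$, the dialogue uses $O\big((1+\sqrt{\eta K})\log^2K\big)$ bits. By Theorem 1, no other kind of feedback improves on this in the worst case, beyond logarithmic factors. When $R^*=0$, one guess per party per round suffices, for $O(\log K/\varepsilon^2)$ rounds.

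The idea is that a draw from a party's posterior is statistically interchangeable with the true state. If a round says little about the state, the two lists of guesses therefore resemble samples from the public belief. Such lists must sometimes collide. Two collisions with different labels mean that both parties find two different answers plausible, which forces pooled error. So each round either reveals information or certifies that little is left to gain, and there are at most $\ln K$ nats to reveal.

**Sequential training.** Given examples $(X,H,\theta)$, the rules can be fitted one round at a time. Each predicts $\theta$ from one party's features and the simulated transcript so far. Suppose that every rule, and the final label predictor, has excess cross-entropy at most $\kappa$. Pinsker's inequality gives $\delta\le\sqrt{2\kappa}$, and the final predictor adds at most $\sqrt{2\kappa}$. Imperfect training therefore adds at most $7\sqrt{2\kappa}$ to the error bound, whatever $K$, $L$ and $T$ are.

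**Misspecified models.** Suppose $P$ is only within total variation $\Delta$ of a $K$-state model. Run the exact-posterior dialogue of Corollary 3 for that model, with $\eta=R^*(P)+\Delta$. Its length is fixed, and its error under $P$ is at most $R^*(P)+\varepsilon+2\Delta$.

## 5 Conclusions

We determined, up to logarithmic factors, the feedback budget needed to pool the evidence of a model and an expert. At fixed accuracy it is $1+\sqrt{\eta K}$, against $K$ for a fixed form. Predictions alone attain this rate, provided that they are sampled and exchanged over several rounds.

**Limitations and future work.** Theorem 1 is a worst-case result, and particular tasks may need much less feedback. We have not optimised the logarithmic factors. The bound for the plain guessing dialogue is not optimal in $\varepsilon$. Training it requires state annotations, which are just the labels when $\theta=Y$. Finally, whether people can produce nearly independent guesses with small $\delta$ is an empirical question that we have not tested.

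## A Proofs

Let $\pi$ be the law of $\theta$, and write $p=P(\theta\mid X)$ and $p'=P(\theta\mid H)$. Operations on vectors indexed by states are coordinatewise. Put $w=pp'/\pi$, with $w=0$ where $\pi=0$. Conditional independence gives
$$P(\theta,x,h)=P(x)P(h)\,w(\theta).$$
For $v\ge0$, define
$$|v|=\sum_\theta v(\theta),\qquad v[y]=\sum_{\theta:\,y(\theta)=y}v(\theta),\qquad \Phi(v)=|v|-\max_y v[y].$$
The function $\Phi$ is a minimum of linear functions with nonnegative coefficients, so it is concave and non-decreasing. Let $\mathbb E_\otimes$ denote expectation when $X$ and $H$ are drawn *independently* from their marginals. Then
$$\mathbb E_\otimes|w|=1,\qquad R^*=\mathbb E_\otimes\Phi(w).\tag{1}$$
We will also use that, for nonnegative numbers $x_i$,
$$\Big(1-\prod_i x_i\Big)_+\le\sum_i(1-x_i)_+.\tag{2}$$
Mutual information is measured in nats.

### A.1 Full derivation for the examples

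In the first example, let the form $F$ have $m$ bits, and give it to the machine on every case. Fix any randomness so that the error is at most $1/4$. Independence of the $H_i$, Fano's inequality and concavity of the binary entropy $h_2$ give
$$m\ge\frac1{\ln2}\sum_iI(H_i;F)\ge k\big(1-h_2(1/4)\big)\ge K/11.$$
Without asking, the machine errs with probability $1/2$. It must therefore ask on at least half of the cases, at a cost of at least $K/22$.

In the second example, $X=0$ implies $Y=0$. Also $P(Y=0,X=1)=0.3>0.25=P(Y=1,X=1)$, and the same holds for $H$. The pooled Bayes rule predicts $1$ exactly when $X=H=1$, with error $\frac34\cdot\frac4{25}=0.12$.

### A.2 Proof of Theorem 1

We use Corollary 3, whose proof in Appendix A.3 does not depend on this section. Let $\ell=\lceil\log_2K\rceil$.

#### Upper bound when $\eta\le\varepsilon/(32\ell)$

We amplify the guessing dialogue, using the rebalancing and the square-root potential of Kearns and Mansour [19].

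**Lemma 2.** *Suppose the label is binary and $R^*\le\eta$. For each $\xi\in(0,1/2)$, some dialogue has error at most $2\xi+16\eta$ and cost*
$$O\Big(\big(1+\sqrt{K\eta/\xi}\big)\log^2K\,\log(1/\xi)\Big).$$

*Proof.* We run at most $J=\lceil\log_2(1/\xi)\rceil$ phases, and then predict the most likely label given the transcript.

Before a phase, let $\mu_0,\mu_1$ be the label probabilities given the current transcript $\tau$. Put $\mu=\min\{\mu_0,\mu_1\}$ and $\eta_\tau=R^*(P^\tau)$. Stop if $\mu\le\max\{\xi,16\eta_\tau\}$.

Otherwise, reweight the prior of $P^\tau$ so that both labels have probability $1/2$. This gives a $K$-state model with the same class-conditional laws $P_0,P_1$ of $(X,H)$. Its Bayes error is
$$\tfrac12\sum_{x,h}\min\{P_0,P_1\}\le\frac{\eta_\tau}{2\mu}\le\min\Big\{\frac1{32},\frac{\eta_\tau}{\xi}\Big\}.$$
Run the dialogue of Corollary 3 for this balanced model, with exact posteriors and accuracy $1/32$. This costs $O\big((1+\sqrt{K\eta_\tau/\xi})\log^2K\big)$ bits, and its balanced error is at most $1/16$.

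The class-conditional laws $Q_0,Q_1$ of the new messages thus satisfy $\sum\min\{Q_0,Q_1\}\le1/8$. By Cauchy–Schwarz,
$$\sum\sqrt{Q_0Q_1}\le\Big(\sum\min\{Q_0,Q_1\}\sum\max\{Q_0,Q_1\}\Big)^{1/2}\le\tfrac12.$$
Under $P^\tau$, the expected value of $\sqrt{\mu_0\mu_1}$ after the phase equals its old value times $\sum\sqrt{Q_0Q_1}$. So each phase at least halves it.

Since $\mu\le\sqrt{\mu_0\mu_1}$, runs that execute all $J$ phases contribute at most $2^{-J}\le\xi$ to the error. By Lemma 1, runs that stop earlier contribute at most $\xi+16\eta$. Lemma 1 also gives $\mathbb E\sqrt{\eta_\tau}\le\sqrt\eta$ before each phase, which bounds the cost. ∎

Encode the label with $\ell$ bits. Each bit has pooled Bayes error at most $\eta$. Apply Lemma 2 to each bit separately, with $\xi=\varepsilon/(4\ell)$. The total error is at most $\varepsilon/2+16\ell\eta\le\varepsilon$. The total cost is $O\big((1+\sqrt{K\eta/\varepsilon})\log^5(K/\varepsilon)\big)$, as required.

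#### Upper bound when $\eta>\varepsilon/(32\ell)$

**Lemma 3.** *Let $n\ge1$ and $0<\zeta\le K^{-2}$. In every $K$-state model, there is a dialogue with at most $K$ steps, and $O(\sqrt{nK})$ steps in expectation, each of $O(\log(K/\zeta))$ bits, that gives the machine $n$ states. Given $(X,H)$, their law is within total variation $nK\zeta$, on average, of $n$ independent draws from $P(\theta\mid X,H)$.*

*Proof.* Discard states with $\pi=0$. Normalise $p/\sqrt\pi$ and $p'/\sqrt\pi$ to probability vectors $u$ and $v$, and let $z=|uv|$. The pooled posterior is $uv/z$. The true law of $(X,H)$ has density $|w|$ with respect to the product of its marginals, so
$$\mathbb E\frac1z\le\mathbb E_\otimes\Big[\big|p/\sqrt\pi\big|\cdot\big|p'/\sqrt\pi\big|\Big]=\big|\sqrt\pi\big|^2\le K.\tag{3}$$
Round $v$ down to multiples of $\zeta$, obtaining $\tilde v$. Then $\tilde z=|u\tilde v|\ge z-\zeta$. Step $t$ proceeds as follows.

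1. The expert names her $t$-th heaviest state under $\tilde v$, together with its weight. Let $S_t$ be the set named so far. Outside $S_t$, we have $\tilde v\le1/t$.
2. The machine computes $M=t\sum_{a\in S_t}u(a)\tilde v(a)$. With probability $M/(1+M)$, it records a state drawn from $S_t$ proportionally to $u\tilde v$.
3. Otherwise it draws $a\sim u$. If $a\notin S_t$, it sends $a$ to the expert, who accepts with probability $t\tilde v(a)$. An accepted state is recorded.

The machine ends the dialogue once it has $n$ records. If it still lacks some after step $K$, it knows $\tilde v$ and draws the rest itself, arbitrarily if $\tilde z=0$.

Step $t$ records each state $a$ with probability $t\,u(a)\tilde v(a)/(1+M)$. The records are therefore independent with law $u\tilde v/\tilde z$. This law is within total variation $1-\tilde z/z\le\zeta/z$ of $uv/z$, so (3) gives the accuracy claim.

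Since $M\le t\tilde z$, step $t$ produces a record with probability at least $\frac12\min\{1,t\tilde z\}$. After step $\lceil\sqrt{n/\tilde z}\rceil$, at most $2n+2\sqrt{n/\tilde z}$ further steps are needed in expectation. By (3), the event $z<2\zeta$ has probability at most $2K\zeta$, so it contributes at most two steps on average. Outside this event, $\tilde z\ge z/2$. Hence (3) bounds the expected number of steps by $O(n+\sqrt{nK})$. This is $O(\sqrt{nK})$ if $n\le K$, and otherwise the cap of $K$ steps gives the same bound. ∎

We use Lemma 3 in two stages.

- First draw $n_1=\lceil8\ln(8K/\varepsilon)\rceil$ states. If one label accounts for at least three quarters of them, predict it and stop.
- Otherwise, the machine announces that the dialogue continues. Apply Lemma 3 to the conditional model $P^\tau$ with $n_2=\lceil(16\eta/\varepsilon)^2\rceil$, and predict the most frequent label.

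Suppose first that the samples are exact. A label that is not Bayes-optimal has posterior probability at most $1/2$. By Hoeffding's inequality, the first stage outputs such a label with probability at most $Ke^{-n_1/8}\le\varepsilon/8$. By Markov's inequality, the second stage is reached with probability at most $4\eta$.

In the second stage, the vector of label frequencies has expected Euclidean error at most $1/\sqrt{n_2}$. The conditional excess error is therefore at most $2/\sqrt{n_2}\le\varepsilon/(8\eta)$. The total excess error is at most $\varepsilon/8+\varepsilon/2$.

Now take $\zeta=\varepsilon/\big(8K^2(n_1+n_2)\big)$. Inexact sampling adds at most $\varepsilon/(8K)$ to the error and to the probability of continuing. The cost is
$$O\Big(\big(\sqrt{n_1K}+\eta\min\{K,\sqrt{n_2K}\}\big)\log(K/\varepsilon)\Big).$$
In the present case $\sqrt K\le\sqrt{32\ell}\,\Psi$, so this is $O(\Psi\log^2(K/\varepsilon))$. This completes the upper bound.

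#### Lower bound

Let $Q$ be the law under which $X,H\in\{0,1\}^{2k}$ have independent Bernoulli$(\rho)$ coordinates. Let $Q_j$ be $Q$ conditioned on $X_j=H_j=1$. Each $Q_j$ is a product law, and will serve as the law of the features in state $j$.

Give the states labels $\sigma_j\in\{\pm1\}$, with $k$ of each sign. Let $Q_\pm$ be the average of the $Q_j$ with $\sigma_j=\pm1$. Put
$$N=2k\rho^2,\qquad S=\sum_j\sigma_jX_jH_j.$$
Then $\mathbb E_QS=0$ and
$$\frac{dQ_+}{dQ}-\frac{dQ_-}{dQ}=\frac{2S}N.\tag{4}$$

The first bound in the next lemma adapts the information argument for disjointness [20, 21]. The second is a second-moment analogue of the tensorisation used in [13, 14].

**Lemma 4.** *Let $\tau$ be the transcript of a deterministic protocol with at most $m$ bits, and let $\lambda=m/(2k\rho)$. The total variation between the laws of $\tau$ under $Q_+$ and $Q_-$ is at most*
$$\min\Big\{4\sqrt\lambda,\ \sqrt{(2\rho+2\sqrt\lambda)/N}\Big\}.$$

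*Proof.* Under $Q$, the vectors $X$ and $H$ are independent given $\tau$. Define
$$a_j=Q(X_j=1\mid\tau,X_{<j}),\qquad b_j=Q(H_j=1\mid\tau,H_{>j}).$$
The law of $(\tau,X_{<j},H_{>j})$ under $Q_j$ has density $a_jb_j/\rho^2$ with respect to its law under $Q$. Let $t_j$ be the total variation between these two laws. By (2),
$$t_j\le\mathbb E_Q(1-a_j/\rho)_++\mathbb E_Q(1-b_j/\rho)_+.$$
The first term is the total variation by which conditioning on $X_j=1$ changes the law of $(\tau,X_{<j})$. By Pinsker's inequality, it is at most $\sqrt{I(X_j;\tau,X_{<j})/(2\rho)}$. These mutual informations sum to $I(X;\tau)\le m\ln2$. The second term is symmetric, so
$$\frac1{2k}\sum_jt_j\le2\sqrt\lambda.\tag{5}$$
The first bound follows from the triangle inequality through $Q$.

For the second bound, work under $Q$ given $\tau$, and let $e_j=(X_j-a_j)(H_j-b_j)$. These variables are centred and pairwise orthogonal, since $X$ and $H$ are independent and the $X_j-a_j$ are martingale differences. Moreover,
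$$\mathbb E[X_iH_ie_j\mid\tau]=\mathbb E[X_i(X_j-a_j)\mid\tau]\;\mathbb E[H_i(H_j-b_j)\mid\tau].$$
The first factor vanishes for $i<j$, and the second for $i>j$. Hence $\mathbb E[Se_j\mid\tau]=\sigma_j\mathbb E[e_j^2\mid\tau]$. Bessel's inequality gives
$$\begin{aligned}
\mathbb E_Q\mathrm{Var}(S\mid\tau)&\ge\sum_j\mathbb E_Q\big[a_jb_j(1-a_j)(1-b_j)\big]\\
&=\rho^2\sum_j\mathbb E_{Q_j}\big[(1-a_j)(1-b_j)\big]\ \ge\ \rho^2\sum_j(1-2\rho-t_j).
\end{aligned}$$
Since $\mathrm{Var}_Q(S)\le N$, inequality (5) yields $\mathrm{Var}_Q(\mathbb E_Q[S\mid\tau])\le N(2\rho+2\sqrt\lambda)$. By (4), the total variation in the statement equals $\mathbb E_Q\big|\mathbb E_Q[S\mid\tau]\big|/N$. Cauchy–Schwarz finishes the proof. ∎

Consequently, the two class-conditional errors of any prediction based on $\tau$ sum to at least one minus the bound of Lemma 4. This extends to randomised protocols by averaging over their coins.

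We treat the two terms of $\Psi$ separately. In each case, $D$ denotes the cost of a dialogue with excess error at most $\varepsilon$.

**The first term.** Assume $\eta>0$. Take $k=\lfloor K/2\rfloor$, and choose $\rho$ so that $k\rho^2=\frac14\min\{1,\eta/\varepsilon\}$. Give label $+1$ probability $4\varepsilon$, with the state uniform within each label.

Consider the rule that predicts $-1$ exactly when $X_jH_j=1$ for some $j$ with $\sigma_j=-1$. It never errs on label $-1$, and it errs on label $+1$ with probability at most $k\rho^2$. Thus $R^*\le\min\{\eta,\varepsilon\}$. The dialogue then has error at most $2\varepsilon$, so its two class-conditional errors sum to at most $1/2$.

Cut the dialogue off after $\lceil16D\rceil$ bits, predicting $+1$ if it has not finished, and append the prediction to the transcript. Its original cost under $Q_-$ is at most $2D$. By Markov's inequality, the two errors now sum to at most $5/8$. Lemma 4 gives $4\sqrt\lambda\ge3/8$, with $m\le16D+2$. Since $2k\rho=\sqrt{k\min\{1,\eta/\varepsilon\}}$, we obtain
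$$D\ge c_1\sqrt{K\min\{1,\eta/\varepsilon\}}-1$$
for a universal $c_1>0$.

**The second term.** If $\eta<32\varepsilon$, the second term of $\Psi$ is at most $32$ times the first. If $K\le2^{21}$, the lower bound is trivial for small enough $c$. So assume that neither holds, and set
$$k=\Big\lfloor\frac{K-1}2\Big\rfloor,\qquad \sqrt N=\min\Big\{\frac\eta{32\varepsilon},\ 2^{-10}\sqrt{2k}\Big\},\qquad\rho=\sqrt{\frac N{2k}}.$$
Then $N\ge1$ and $\rho\le2^{-10}$.

Let $\bar P$ be the model in which the state is uniform on the $2k$ states. Our hard model follows $\bar P$ with probability $\eta$. Otherwise, it is in one extra state that both parties recognise. Its Bayes error is at most $\eta$. On $\bar P$, the dialogue has cost $\bar D\le D/\eta$ and excess error at most
$$\varepsilon/\eta\le1/(32\sqrt N).\tag{6}$$

We have $\mathbb E_QS^2\ge3N/4$ and $\mathbb E_QS^4\le N+3N^2\le4N^2$. Hölder's inequality gives $\mathbb E_Q|S|\ge(\mathbb E_QS^2)^{3/2}/(\mathbb E_QS^4)^{1/2}\ge\sqrt N/4$. By (4),
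$$R^*(\bar P)\le\frac12-\frac1{8\sqrt N}.\tag{7}$$

Let $G=\sum_jX_jH_j$. Under $\bar P$, the features have density $G/N$ with respect to $Q$, and the posterior probabilities of the two labels differ by $|S|/G$. Under $Q$ and given $G$, the variable $S$ is a sum of $G$ signs sampled without replacement from a balanced population. So $\mathbb E_Q[S^2\mid G]\le G$, and hence $\mathbb E_{\bar P}(S/G)^2\le1/N$. By Cauchy–Schwarz, changing the prediction on an event of probability $\varphi$, determined by the features and the coins, adds at most $\sqrt{\varphi/N}$ to the error.

Cut the dialogue off after $\lceil2^{10}\bar D\rceil$ bits and append its prediction. This adds at most $1/(32\sqrt N)$ to the error. By (6) and (7), the resulting error on $\bar P$ is at most $\frac12-\frac1{16\sqrt N}$.

If $\lambda\le2^{-20}$, Lemma 4 would make this error at least $\frac12-\frac1{32\sqrt N}$, a contradiction. Thus $2^{10}\bar D+2>2^{-20}\sqrt{2kN}$. Multiplying by $\eta$ gives
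$$D\ge c_2\min\{\eta K,\ \eta^2\sqrt K/\varepsilon\}-1$$
for a universal $c_2>0$. Together, the two bounds prove Theorem 1. ∎

### A.3 Proof of Theorem 2

As in the analysis of Thompson sampling [22], we bound each round's shortfall by the information that the round reveals. The collision argument in part (a) below is in the spirit of Razborov's corruption lemma [20].

Consider a single round, with guess distributions $r=r(X)$ and $r'=r'(H)$ and guesses $A_{1:T}$ and $A'_{1:T}$. Define
$$\delta_X=\mathbb E\,\mathrm{TV}(r,p),\qquad d_X=\mathbb E\,\mathrm{TV}\big(P(\theta\mid A_{1:T}),\pi\big).$$
Define $\delta_H$ and $d_H$ likewise, and put $\delta_0=\delta_X+\delta_H$ and $d=d_X+d_H$. Let $\mu=\Phi(\pi)$ be the error of the best constant prediction.

**Lemma 5.** *In every $K$-state model:*

*(a)* $\ \mu\le2d+6\delta_0+\sqrt{8R^*(1+2K/T^2)}$;

*(b)* $\ \mu\le R^*+d+4\delta_0+\sqrt{2K/T^2+4/T}$.

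*Proof.* Let $\nu=\max\{\pi,\mathbb Er,\mathbb Er'\}$, and discard states with $\nu=0$. Since $\mathbb Ep=\mathbb Ep'=\pi$,
$$\sum_a\pi(a)\Big(1-\frac{\pi(a)}{\nu(a)}\Big)\le|\nu-\pi|\le\delta_0.\tag{8}$$
Since $P(\theta\mid A_{1:T})=\mathbb E[p\mid A_{1:T}]$,
$$\mathbb E\,\mathrm{TV}\big(\mathbb E[r\mid A_{1:T}],\pi\big)\le d_X+\delta_X.\tag{9}$$
By convexity, (9) also holds when we condition on fewer guesses. The same statements hold for the expert.

Let $r_\circ=\min\{r,p\}$ and $r'_\circ=\min\{r',p'\}$, so that $\mathbb E(1-|r_\circ|)=\delta_X$ and $\mathbb E(1-|r'_\circ|)=\delta_H$.

We now work under $\mathbb E_\otimes$, where the two parties are independent. Give them one extra guess each, $A_0$ and $A'_0$, and let $n=T+1$. Define the weighted collision counts
$$W(a)=\frac1{n^2\nu(a)}\sum_{i,j=0}^T\mathbb I\{A_i=A'_j=a\}.$$
Then $\mathbb E_\otimes[W\mid X,H]=rr'/\nu$. Permuting either list leaves $W$ unchanged.

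**Part (a).** Let $f=r_\circ r'_\circ/(rr')\in[0,1]$, with $0/0=0$. Then $\mathbb E_\otimes[fW\mid X,H]=r_\circ r'_\circ/\nu\le w$. By (1), monotonicity and Jensen's inequality,
$$R^*\ge\mathbb E_\otimes\Phi(fW).$$
For any $v\ge0$, summing over ordered pairs of states,
$$\sum_{y(a)\ne y(b)}v(a)v(b)=|v|^2-\sum_yv[y]^2\le2|v|\Phi(v).$$
As $|fW|\le|W|$, it follows that
$$2R^*\ge\mathbb E_\otimes\sum_{y(a)\ne y(b)}\frac{f(a)f(b)W(a)W(b)}{|W|}.$$

Expand $W(a)W(b)$. Since $a\ne b$, the two states occupy different positions in each list. There are $(nT)^2\ge n^4/4$ choices of positions, and by exchangeability they contribute equally.

Let $U=(A_{2:T},A'_{2:T})$. Let $Z=Z(a,b,U)>0$ be the value of $|W|$ when $A_0=A'_0=a$ and $A_1=A'_1=b$. Using the independence of the two parties,
$$8R^*\ge\mathbb E_\otimes\sum_{y(a)\ne y(b)}\frac{\mathbb E[r_\circ(a)r_\circ(b)\mid A_{2:T}]\;\mathbb E[r'_\circ(a)r'_\circ(b)\mid A'_{2:T}]}{\nu(a)\nu(b)\,Z}.\tag{10}$$

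Write the two conditional expectations in (10) as $\alpha\,\pi(a)\pi(b)$ and $\alpha'\pi(a)\pi(b)$. Now draw $a$ and $b$ from $\pi$, independently of each other and of $U$, and set
$$V=\mathbb I\{y(a)\ne y(b)\}\,\min\Big\{1,\ \alpha\,\alpha'\,\frac{\pi(a)}{\nu(a)}\frac{\pi(b)}{\nu(b)}\Big\}.$$
By (10), Cauchy–Schwarz and $V\le1$,
$$8R^*\ge\mathbb E\frac VZ\ge\frac{(\mathbb EV)^2}{\mathbb EZ}.\tag{11}$$

To bound $\mathbb EZ$, write $Z=n^{-2}\sum_{i,j}\mathbb I\{A_i=A'_j\}/\nu(A_i)$. The terms $(0,0)$ and $(1,1)$ each have mean $\sum_a\pi(a)/\nu(a)\le K$. In every other term, the two guesses are independent with laws bounded by $\nu$, so the mean is at most $1$. Hence
$$\mathbb EZ\le1+2K/T^2.\tag{12}$$

To bound $\mathbb EV$, apply (9) twice, replacing first $A_0$ and then $A_1$ by an independent draw from $\pi$. This shows that the original law of $A_{0:T}$ is within total variation $2(d_X+\delta_X)$ of $\pi\otimes\pi\otimes\mathrm{Law}(A_{2:T})$. Replacing $r\otimes r$ by $r_\circ\otimes r_\circ$ removes expected mass $\mathbb E(1-|r_\circ|^2)\le2\delta_X$. Therefore
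$$\mathbb E(1-\alpha)_+\le2d_X+4\delta_X,$$
and likewise for $\alpha'$. Also $\Pr(y(a)\ne y(b))=1-\sum_y\pi[y]^2\ge\mu$. By (2) and (8),
$$\mathbb EV\ge\mu-2d-6\delta_0.$$
Together with (11) and (12), this proves (a).

**Part (b).** We have $pp'-r_\circ r'_\circ\le(p-r_\circ)p'+p(p'-r'_\circ)$. Using this, (8) and $\pi\le\nu$,
$$\mathbb E_\otimes\Big|w-\frac{r_\circ r'_\circ}\nu\Big|=\sum_a\pi(a)\Big(1-\frac{\pi(a)}{\nu(a)}\Big)+\mathbb E_\otimes\Big|\frac{pp'-r_\circ r'_\circ}\nu\Big|\le2\delta_0.$$
By (1) and Jensen's inequality,
$$1-R^*-2\delta_0\le\mathbb E_\otimes\max_y\,(rr'/\nu)[y]\le\mathbb E_\otimes\max_yW[y].\tag{13}$$

Fix $\gamma>0$. Let $\psi(v)$ be the Euclidean projection of $(v[y]/\gamma)_y$ onto the simplex of labels. It maximises $\sum_y\psi_yv[y]-\frac\gamma2\|\psi\|_2^2$ over the simplex, and projections are non-expansive. Hence
$$\max_yv[y]\le\frac\gamma2+\sum_av(a)\psi_{y(a)}(v),\qquad\|\psi(v)-\psi(v')\|_\infty\le\frac{\|v-v'\|_1}\gamma.\tag{14}$$

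Let $W^a$ be the value of $W$ when $A_0=A'_0=a$, and put
$$q=\frac{\mathbb E[r\mid A_{1:T}]\;\mathbb E[r'\mid A'_{1:T}]}\nu.$$
By exchangeability,
$$\mathbb E_\otimes\sum_aW(a)\psi_{y(a)}(W)=\mathbb E_\otimes\sum_aq(a)\psi_{y(a)}(W^a).\tag{15}$$
We have $\mathbb E_\otimes|q|\le1=|\pi|$. Together with (2), (8) and (9), this gives
$$\mathbb E_\otimes|(q-\pi)_+|\le\mathbb E_\otimes|(\pi-q)_+|\le d+2\delta_0.$$
So replacing $q$ by $\pi$ lowers the right side of (15) by at most $d+2\delta_0$.

Let $W^-$ be $W$ with all terms involving $A_0$ or $A'_0$ omitted. It does not depend on $a$, so
$$\sum_a\pi(a)\psi_{y(a)}(W^-)\le\max_y\pi[y]=1-\mu.$$
Furthermore,
$$\sum_a\pi(a)\,\mathbb E_\otimes\|W^a-W^-\|_1=\sum_a\pi(a)\frac{1+T\,\mathbb Er(a)+T\,\mathbb Er'(a)}{n^2\nu(a)}\le\frac{K+2T}{T^2}.$$
Combining these bounds with (13)–(15),
$$1-R^*-2\delta_0\le\frac\gamma2+d+2\delta_0+1-\mu+\frac{K+2T}{\gamma T^2}.$$
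Choosing $\gamma=\sqrt{2(K+2T)}/T$ proves (b). ∎

**Completing the proof of Theorem 2.** By Lemma 1, we may apply Lemma 5 to round $t$ in the model $P^{\tau_{t-1}}$. Let $I_t$ be the mutual information between $\theta$ and that round's guesses in this model. Pinsker's inequality gives $d_X,d_H\le\sqrt{I_t/2}$, so $2d\le\sqrt{8I_t}$. By the chain rule,
$$\sum_{t=1}^L\mathbb EI_t=I(\theta;\tau_L)\le\ln K.$$
The expectation of $\mu$ in round $t$ is the Bayes error given $\tau_{t-1}$, which is at least the Bayes error given $\tau_L$. Also $\mathbb ER^*(P^{\tau_{t-1}})=R^*(P)$. Take expectations in each part of Lemma 5, average over $t$, and use concavity of the square root. The two resulting bounds imply the theorem. ∎

**Proof of Corollary 3.** The choice of $L$ gives $\sqrt{8\ln K/L}\le\varepsilon/2$. If $\eta\le\varepsilon^2/64$, then $8\eta$ and $16\eta K/T^2$ are each at most $\varepsilon^2/8$. If $\eta>\varepsilon^2/64$, then $T\ge4\sqrt K/\varepsilon$ and $T\ge32/\varepsilon^2$, so $2K/T^2$ and $4/T$ are each at most $\varepsilon^2/8$. In both cases, the minimum in Theorem 2 is at most $\varepsilon/2$. ∎
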